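\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Short Proof of Finite-Letter Optimality\\ in Linear Information Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The linear information coupling problem is a quadratic model for sending a small amount of information over finite memoryless channels, at a fixed, strictly positive i.i.d.\ input distribution. For a common message, a theorem of Huang and Zheng says that one letter suffices for two receivers, and that $k$ letters suffice for $k>2$ receivers, while one letter with a bounded auxiliary alphabet $\cU$ may not. We prove it from two short matrix lemmas and one example. The proof treats all $k$ together and shows that fewer than $\sqrt{2k}$ letters suffice. It also makes the cardinality clause precise. For an input alphabet $\cX$, the bound $|\cU|\le|\cX|-1$ can exclude every optimal single-letter solution, but the bound $|\cU|\le|\cX|$ never does.
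\end{abstract}

\section{Introduction}

A multi-letter formula in information theory is of little use for computation until the block length can be bounded. Following the Euclidean approach of Borade and Zheng \cite{BZ}, Huang and Zheng \cite{HZ} studied this question for distributions near a fixed operating point, where mutual information becomes a quadratic form. Their main result \cite[Theorem 1]{HZ} concerns a common message sent to $k$ receivers. It asserts that one letter is optimal for $k=2$, that this fails in general for $k>2$ under a cardinality bound on the auxiliary variable, and that $k$ letters are always optimal.

The proof is only outlined in \cite{HZ}, and the theory is developed at greater length in \cite{H,HZ2}. The outline expands a perturbation in tensor products of the singular vectors of one receiver, relates these to the singular vectors of another, and moves coefficients until a product distribution remains. To complete it, one must control the cross terms that each move creates at the other receivers, and then pass from product distributions to one letter or to $k$ letters.\footnote{Our comparison is with this outline. We have not examined the broadcast proofs in \cite{H,HZ2}, and claim no priority over them for any individual step.}

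In this paper, we use no singular vectors of the channels. We cut a multi-letter perturbation into single-letter perturbations, in a way that does not depend on the channel, and keep the pieces as separate columns of a matrix. No cross terms arise, and one inequality serves all the receivers. A dimension count then leaves at most $r$ columns, where $r(r+1)/2\le k$, and each column is sent in its own letter. The two-receiver statement is just the case $r=1$. No duality, time sharing, or theorem of convex geometry is needed.

Both steps adapt known ideas. The first is the martingale decomposition of a variance, and for one receiver it gives the i.i.d.\ case of Witsenhausen's tensorization of maximal correlation \cite{W}. The second is the rank reduction of Barvinok \cite{B} and Pataki \cite{P}. Tantipongpipat \emph{et al.} \cite[Theorem 1.4]{T} obtain the same rank bound for max-min quadratic problems from the extreme points of a semidefinite relaxation. We prove the version we need directly, in one paragraph. What we add is that these two steps alone give the finite-letter statements, together with the exact worst-case cardinality. None of the cited results is assumed.

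Section \ref{sec:local} sets up the quadratic model. Section \ref{sec:p2p} passes between perturbations and matrices for a single channel. Section \ref{sec:bc} states and proves the broadcast theorem, and explains which reading of its cardinality clause is true.

\section{The Local Approximation}\label{sec:local}

Fix a strictly positive distribution $P_X$ on a finite alphabet $\cX$ with $|\cX|\ge2$. Let $W$ be a channel matrix with a finite output alphabet, let $P_Y=WP_X$, and discard outputs of probability zero. Write $v=\sqrt{P_X}$ and $w=\sqrt{P_Y}$, which are unit column vectors. The \emph{divergence transition matrix} (DTM) of \cite{HZ} is
\[
B=[w]^{-1}\,W\,[v],
\]
where $[v]$ is the diagonal matrix with diagonal $v$. A superscript $(n)$ denotes the $n$th Kronecker power, so $B^{(n)}$ is the DTM of $n$ uses of the channel.

An $n$-letter \emph{perturbation} is a real vector $L\perp v^{(n)}$. An $n$-letter \emph{solution} consists of a distribution $P_U$ on a finite set $\cU$ and perturbations $L_u$ such that
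\begin{equation}\label{eq:sol}
\sum_u P_U(u)L_u=0,\qquad \sum_u P_U(u)\|L_u\|^2=1 .
\end{equation}
For small $\epsilon$, it defines the conditional distributions $P_{X^n|U=u}=P_X^{(n)}+\epsilon[v^{(n)}]L_u$. Taylor expansion gives $I(U;X^n)=\epsilon^2/2+o(\epsilon^2)$ and
\[
I(U;Y^n)=\frac{\epsilon^2}{2}\sum_u P_U(u)\|B^{(n)}L_u\|^2+o(\epsilon^2).
\]
These expansions serve only as motivation. Like \cite[Theorem 1]{HZ}, our results concern the quadratic terms.

We use two properties of a DTM. First, by its definition,
\begin{equation}\label{eq:fix}
Bv=w,\qquad w^TB=v^T .
\end{equation}
Second, the Cauchy--Schwarz inequality gives $(Bf)(y)^2\le\sum_x W(y|x)f(x)^2$ for every vector $f$. Summing over $y$,
\begin{equation}\label{eq:con}
\|Bf\|\le\|f\| .
\end{equation}

\section{The Point to Point Channel}\label{sec:p2p}

Call a real matrix $F$ with $|\cX|$ rows \emph{admissible} if $v^TF=0$, that is, if its columns are single-letter perturbations. Matrix norms are Frobenius norms: $\|F\|^2=\tr(FF^T)$.

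An admissible matrix $G$ with columns $g_1,\dots,g_r$ gives a perturbation of any length $n\ge r$, by using one column per letter:
\begin{equation}\label{eq:LG}
L_G=\sum_{t=1}^r v^{(t-1)}\otimes g_t\otimes v^{(n-t)} .
\end{equation}
The terms are orthogonal to $v^{(n)}$ and to each other, since $g_t\perp v$. By \eqref{eq:fix}, their images are $w^{(t-1)}\otimes Bg_t\otimes w^{(n-t)}$ with $Bg_t\perp w$, so the images are also mutually orthogonal. Hence
\begin{equation}\label{eq:iso}
\|L_G\|=\|G\|,\qquad \|B^{(n)}L_G\|=\|BG\| .
\end{equation}
In the other direction, any perturbation can be replaced by a matrix that does at least as well on all channels at once.

\begin{lemma}\label{lem:cut}
For every $n$-letter perturbation $L$, there is an admissible $F$ with $\|F\|=\|L\|$ such that
\[
\|B^{(n)}L\|\le\|BF\|
\]
for every DTM $B$ with input distribution $P_X$.
\end{lemma}

\begin{proof}
We use induction on $n$, taking $F=L$ for $n=1$. For $n>1$, arrange $L$ as a matrix with rows indexed by $x_1$ and columns by $(x_2,\dots,x_n)$. Then $B^{(n)}$ acts as $L\mapsto BLC^T$, where $C=B^{(n-1)}$. Write
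\[
L=v\ell^T+E,\qquad \ell=L^Tv .
\]
Here $E$ is admissible, $\ell\perp v^{(n-1)}$, and $\|L\|^2=\|\ell\|^2+\|E\|^2$. By \eqref{eq:fix}, $BLC^T=w(C\ell)^T+BEC^T$ and $w^TBE=0$. Therefore
\begin{align*}
\|BLC^T\|^2&=\|C\ell\|^2+\|BEC^T\|^2\\
&\le\|B^{(n-1)}\ell\|^2+\|BE\|^2,
\end{align*}
where we applied \eqref{eq:con}, for the DTM $C$, to each row of $BE$. Let $F'$ be the matrix given by induction for $\ell$, and take $F=(F'\ \ E)$. Neither block depends on $B$.
\end{proof}

\section{The General Broadcast Channel}\label{sec:bc}

Now consider $k\ge1$ receivers with DTMs $B_1,\dots,B_k$. The \emph{value} of an $n$-letter solution is
\begin{equation}\label{eq:val}
\min_{1\le i\le k}\ \sum_u P_U(u)\|B_i^{(n)}L_u\|^2 .
\end{equation}
A solution is \emph{optimal} if no solution, of any length and any cardinality, has a larger value. Restricting to a uniform binary $U$, so that $L_u=\pm L$, gives the problem displayed in \cite[Theorem 1]{HZ}:
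\begin{equation}\label{eq:HZ}
\max_{L\perp v^{(n)},\ \|L\|=1}\ \ \min_{1\le i\le k}\|B_i^{(n)}L\|^2 .
\end{equation}
The average in \eqref{eq:val} is how \cite{HZ} evaluates larger alphabets $\cU$. The following statement covers both forms.

\begin{thm}\label{thm:main}
Let $B_1,\dots,B_k$ be the DTMs of finite channels at a common strictly positive input distribution on $\cX$, with $|\cX|\ge2$. Let $r\ge1$ be the largest integer such that
\[
r(r+1)/2\le k\quad\text{and}\quad r\le|\cX|-1 .
\]
\begin{enumerate}
\item[(a)] For every $n\ge r$, there is an optimal $n$-letter solution with a uniform binary $U$. In particular, \eqref{eq:HZ} has an optimal single-letter solution for $k=2$, and an optimal $k$-letter solution for every $k$.
\item[(b)] For every $k\ge3$ and $|\cX|\ge3$, the channels and the input distribution can be chosen so that no single-letter solution with $|\cU|\le r$ is optimal.
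\item[(c)] There is always an optimal single-letter solution with $|\cU|=r+1$.
\end{enumerate}
\end{thm}

Part (a) contains the two positive assertions of \cite[Theorem 1]{HZ}, and part (b) contains the negative one. Indeed, $r\ge2$ in (b), so single-letter solutions of \eqref{eq:HZ} can fail for every $k>2$. They can also fail under the bound $|\cU|\le|\cX|-1$ whenever $3\le\binom{|\cX|}{2}\le k$, for instance with a ternary input and any $k>2$.

The statement in \cite{HZ} does not specify the function of $|\cX|$ that bounds $|\cU|$. If it is read as saying that \emph{no} such function suffices for \eqref{eq:val}, then it is false, because $r+1\le|\cX|$ in (c). Likewise, (a) and (c) show that the $k$ letters or $2k$ auxiliary values described as necessary after the example in \cite{HZ} are more than is needed.

The proof requires one more lemma, which removes columns.

\begin{lemma}\label{lem:drop}
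For every admissible $F$, there is an admissible $G$ with $r$ columns such that
\begin{equation}\label{eq:keep}
\|G\|\le\|F\|,\qquad \|B_iG\|=\|B_iF\|\quad(1\le i\le k).
\end{equation}
\end{lemma}

\begin{proof}
Among the admissible matrices satisfying \eqref{eq:keep}, which include $F$, choose $G$ with the fewest columns, say $s$. If $s\le r$, pad it with zero columns. Suppose that $s>r$. Then some nonzero symmetric $s\times s$ matrix $S$ satisfies
\[
\tr(B_iGSG^TB_i^T)=0\qquad(1\le i\le k).
\]
Indeed, either $s(s+1)/2>k$, and there are more unknowns than equations, or $s>|\cX|-1$, and we take $S=zz^T$ for a nonzero $z$ with $Gz=0$.

Choose the sign of $S$ so that $\tr(GSG^T)\ge0$ and $S$ has a positive eigenvalue. (If $S$ is semidefinite, take $S\succeq0$. Otherwise both signs give a positive eigenvalue.) Scale $S$ so that its largest eigenvalue is $1$. Then $I-S$ is positive semidefinite and singular, so $I-S=TT^T$ for some $T$ with $s-1$ columns. The matrix $GT$ is admissible, and
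\begin{align*}
\|GT\|^2&=\|G\|^2-\tr(GSG^T)\le\|G\|^2,\\
\|B_iGT\|^2&=\|B_iG\|^2 .
\end{align*}
This contradicts the choice of $s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a) and (c)]
Let $\lambda$ be the maximum of $\min_i\|B_iG\|^2$ over the admissible matrices $G$ with $r$ columns and norm $1$, and let $G_*$ attain it.

Given any solution, apply Lemma \ref{lem:cut} to each $\sqrt{P_U(u)}\,L_u$ and put the resulting matrices side by side. This gives an admissible $F$ of norm $1$ for which $\min_i\|B_iF\|^2$ is at least the value of the solution. By Lemma \ref{lem:drop} and scaling, $\min_i\|B_iF\|^2\le\lambda$. On the other hand, by \eqref{eq:iso}, the solution $\pm L_{G_*}$ has value $\lambda$ at every length $n\ge r$. Since $r\le k$, and $r=1$ for $k=2$, this proves (a).

For (c), let $Z$ be an $r\times(r+1)$ matrix with orthonormal rows, each summing to zero. Let $U$ be uniform on $r+1$ values, and let the $L_u$ be the columns of $\sqrt{r+1}\,G_*Z$. These sum to zero. Since $ZZ^T=I$, we have $\|G_*Z\|=1$ and $\|B_iG_*Z\|=\|B_iG_*\|$. So \eqref{eq:sol} holds and the value is $\lambda$.
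\end{proof}

For part (b), we extend the windmill channel of \cite{HZ} using the regular simplex, the standard extremal configuration in distance geometry (cf.\ \cite{B}).

\medskip
\noindent\textbf{Example (proof of Theorem \ref{thm:main}(b)):}
Let $P_X$ be uniform on $\{1,\dots,q\}$, where $q=|\cX|$. For each pair $a<b\le r+1$, take a receiver that outputs $0$ on input $a$, outputs $1$ on input $b$, and outputs a fair random bit otherwise. This uses $r(r+1)/2$ receivers. Repeat one of them until there are $k$.

Each output is uniform, so $B_{ab}=\sqrt{2/q}\,W_{ab}$. If $f$ sums to zero, then $W_{ab}f=\frac12(f(a)-f(b))(1,-1)^T$. Hence an admissible $F$ with rows $p_1,\dots,p_q$ satisfies
\[
\|B_{ab}F\|^2=\|p_a-p_b\|^2/q .
\]
If $\|F\|=1$, then, with all indices at most $r+1$,
\begin{align*}
\sum_{a<b}\|p_a-p_b\|^2&=(r+1)\sum_a\|p_a\|^2-\Big\|\sum_a p_a\Big\|^2\\
&\le r+1 .
\end{align*}
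Thus $\min_{a<b}\|B_{ab}F\|^2\le 2/(qr)$, and equality forces all these squared distances to equal $2/r$. Equality holds when $p_1,\dots,p_{r+1}$ form a regular simplex centered at the origin of $\mathbb{R}^r$ and any other rows are zero. So $\lambda=2/(qr)$.

Now take an optimal single-letter solution, and let $F$ have the columns $\sqrt{P_U(u)}\,L_u$. This $F$ attains equality. The $r$ vectors $p_a-p_{r+1}$, $a\le r$, therefore have Gram matrix $(I+\mathbf{1}\mathbf{1}^T)/r$, and are linearly independent. By \eqref{eq:sol}, they lie in the hyperplane of $\mathbb{R}^{\cU}$ orthogonal to $\sqrt{P_U}$. Hence $|\cU|\ge r+1$. \hfill$\square$

\medskip
For $q=k=3$, this is the windmill geometry up to a common scale factor. A single-letter solution of \eqref{eq:HZ} fails there because a line does not contain three distinct equidistant points.

The optimal solutions in (a) also have the product form described in \cite{HZ}. To first order in $\epsilon$, the perturbation $\pm L_G$ corresponds to
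\[
\bigotimes_{t=1}^n\big(P_X\pm\epsilon[v]g_t\big),
\]
with $g_t=0$ beyond the last column of $G$. For two receivers, $G_*$ is a single column $g$. Replacing it by $n$ copies of $g/\sqrt n$ changes none of the norms in \eqref{eq:iso}, and gives an optimal solution of any length that is conditionally i.i.d.\ to first order.

\section{Conclusion}

In the quadratic common-message problem, a multi-letter perturbation can be replaced by a matrix of single-letter perturbations without loss at any receiver. That matrix needs only $r$ columns, where $r<\sqrt{2k}$ and $r<|\cX|$. It can be realized either by $r$ letters and a binary auxiliary variable, or by one letter and $r+1$ auxiliary values. The simplex example shows that the latter number cannot be reduced in general.

\begin{thebibliography}{9}

\bibitem{BZ}
S.~Borade and L.~Zheng, ``Euclidean information theory,'' in \emph{Proc. Int. Zurich Seminar on Communications}, 2008.

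\bibitem{HZ}
S.-L.~Huang and L.~Zheng, ``Linear information coupling problems,'' in \emph{Proc. IEEE Int. Symp. Information Theory}, 2012, arXiv:1206.3612.

\bibitem{H}
S.-L.~Huang, ``Euclidean network information theory,'' Ph.D. dissertation, Massachusetts Institute of Technology, 2013.

\bibitem{HZ2}
S.-L.~Huang and L.~Zheng, ``The linear information coupling problems,'' 2014, arXiv:1406.2834.

\bibitem{W}
H.~S.~Witsenhausen, ``On sequences of pairs of dependent random variables,'' \emph{SIAM J. Appl. Math.}, vol.~28, pp.~100--113, 1975.

\bibitem{B}
A.~I.~Barvinok, ``Problems of distance geometry and convex properties of quadratic maps,'' \emph{Discrete Comput. Geom.}, vol.~13, pp.~189--202, 1995.

\bibitem{P}
G.~Pataki, ``On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues,'' \emph{Math. Oper. Res.}, vol.~23, pp.~339--358, 1998.

\bibitem{T}
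U.~Tantipongpipat, S.~Samadi, M.~Singh, J.~Morgenstern, and S.~Vempala, ``Multi-criteria dimensionality reduction with applications to fairness,'' 2019, arXiv:1902.11281 (version of June 2020).

\end{thebibliography}

\end{document}
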